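\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,microtype}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\BT}{\mathsf{BetweenThresholds}}
\newcommand{\qsoft}{Q_{\mathrm{soft}}^{k,p}}

\title{Private but Not Replicable:\\ An Exponential Separation for Online\\ Real-Valued Statistical Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For statistical tasks that are solved in one batch and have finitely many outputs, a differentially private algorithm can be made replicable by roughly squaring its sample size. We show that this fails when queries arrive online, even for $[0,1]$-valued statistical queries at constant accuracy. For every constant $\zeta>0$ and every $k$, we give a family of such queries with two properties:
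\begin{itemize}
\item Any $k$ adaptively chosen queries can be answered with $(\eps,\delta)$-differential privacy on every dataset of size $\polylog(k)\cdot\log(1/\delta)/\eps$.
\item Every replicable algorithm needs $\Omega(k^{1-\zeta})$ samples, even if the $k$ queries are fixed in advance and merely revealed one at a time.
\end{itemize}
The exponent is nearly optimal. A $(1,\delta)$-private online algorithm with $n$ samples, finitely many possible answers and $\delta\ll 1/kn$ can always be made replicable with $O(kn^2)$ samples.

The separation also limits the sparse vector technique. An algorithm for our family that sees the data only through a ``between thresholds'' oracle for statistical queries needs polynomially many costly replies, polynomially small tolerance, or $2^{k^{\Omega(1)}}$ calls. Finally, we give a single family of $[0,1]$-valued queries, with finite fat-shattering dimension at every scale, that needs $O(\log^3 k)$ samples offline but $\Omega(k^{1/2-\zeta})$ samples online under $(1,k^{-1/2})$-differential privacy.
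\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A \emph{differentially private} algorithm~\cite{DMNS06} has nearly the same output distribution on any two datasets that differ in one record. How many records such an algorithm needs to answer $k$ queries depends on how the queries reach it. Bun, Steinke, and Ullman~\cite{BSU17} distinguished three models:
\begin{itemize}
\item \emph{Offline:} the algorithm sees all $k$ queries before it answers any of them.
\item \emph{Online:} the queries are fixed beforehand, but each must be answered when it is revealed.
\item \emph{Adaptive:} each query may also depend on the earlier answers.
\end{itemize}
They proved that the models differ exponentially. Later work has determined the online cost of threshold queries~\cite{CLN24}, carried the separation of adaptive from oblivious inputs over to continual observation~\cite{BGW26}, and made factorization mechanisms work online~\cite{NTU26}.

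In the offline model we now have a structural explanation of what private algorithms can do. An algorithm is \emph{replicable}~\cite{ILPS22} if two runs with the same random seed, on independent samples from one population, are likely to give identical outputs. Replicable algorithms can be made private~\cite{GKM21}. Conversely, Bun et al.~\cite{BGH23} showed that a private algorithm for any statistical task with finitely many outputs can be made replicable at a near-quadratic cost in sample size. So, up to polynomial factors, offline privacy amounts to finding an answer that does not change when the data are resampled.

The best-known algorithms for long streams of queries suggest that the same is true online. The median mechanism~\cite{RR10} and private multiplicative weights~\cite{HR10} use the sparse vector technique~\cite{DNR09} to give a default answer to all but a few queries. The $\BT$ algorithm of~\cite{BSU17} goes further: it releases an answer for free whenever that answer is stable, and pays only for a few unstable ones. It handles threshold queries, and it underlies recent work on private prediction~\cite{Yan26}. Must every private algorithm for exponentially many queries work in this way, up to polynomial factors?

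We show that the answer is no. Online, privacy can be exponentially cheaper than replicability, and this happens already for real-valued statistical queries, with no promise on the dataset. To our knowledge this is the first superpolynomial separation of the two sample complexities for statistical queries. Unrestricted queries cannot give one. Replicability is known to compose worse under adaptivity than in a batch~\cite{BBE26}, but $k$ arbitrary queries already need $\tilde\Omega(\sqrt k)$ records for privacy~\cite{BUV14}, and $\tilde O(k^2)$ suffice for replicability~\cite{ILPS22}.

\subsection{Our Results}

Throughout, a \emph{statistical query} is the average over the records of a function with values in $[0,1]$. This is broader than the Boolean predicates used in~\cite{BSU17}, and our separations use real values. In the informal statements, all failure probabilities are small constants, $\zeta>0$ is an arbitrary constant, and hidden constants and exponents may depend on $\zeta$.

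\begin{theorem}[Informal]\label{thm:main}
For every $k$ there is a family $Q$ of $[0,1]$-valued statistical queries such that
\begin{enumerate}
\item an $(\eps,\delta)$-differentially private algorithm answers $k$ adaptive queries from $Q$ to within $\pm1/100$ on every dataset of size $\polylog(k)\cdot\log(1/\delta)/\eps$, but
\item every replicable algorithm that answers $k$ online queries from $Q$ to within $\pm1/10$ needs $\Omega(k^{1-\zeta})$ samples.
\end{enumerate}
\end{theorem}

The upper bound holds in the hardest of the three models, while the lower bound needs no adaptivity. Offline, the same family can be answered replicably from $\polylog(k)$ samples. Thus moving online costs replicability a factor of almost $k$ on a family where it costs privacy at most a polylogarithmic factor. Our next result shows that the gap cannot be much larger.

\begin{theorem}[Informal]\label{thm:converse}
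A $(1,\delta)$-differentially private algorithm for $k$ online queries, with $n$ records, finitely many possible answers and $\delta\ll1/kn$, can be turned into a replicable online algorithm with $O(kn^2)$ samples.
\end{theorem}

Theorem~\ref{thm:main} also shows that $\BT$ is not a universal tool. Consider algorithms that see the data only through an oracle with its guarantee. Given any statistical query and a threshold, the oracle says ``below,'' ``above,'' or ``within $\gamma$ of the threshold,'' and only the last reply is charged.

\begin{theorem}[Informal]\label{thm:btintro}
Suppose such an algorithm answers $k$ online queries from the family in Theorem~\ref{thm:main} to within $\pm1/10$, for every valid behavior of the oracle. If it makes $K$ calls and receives at most $c$ charged replies, then $c/\gamma=\Omega\big(k^{(1-\zeta)/2}/\log^{3/2}K\big)$.
\end{theorem}

Last, we return to the gap between offline and online privacy. The family that gives a polynomial online lower bound in~\cite{BSU17} grows with the sample size, and so does its VC dimension. A variant of our construction gives a polynomial gap for one fixed family of bounded dimension.

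\begin{theorem}[Informal]\label{thm:fixedintro}
There is a single family of $[0,1]$-valued statistical queries, with finite fat-shattering dimension at every scale, such that for every $k$, at error $\pm1/10$,
\begin{enumerate}
\item $O(\log^3k)$ records suffice for $k$ offline queries under $(1,0)$-differential privacy, but
\item $\Omega(k^{1/2-\zeta})$ records are needed for $k$ online queries under $(1,k^{-1/2})$-differential privacy.
\end{enumerate}
\end{theorem}

Our results concern sample complexity, and we do not claim polynomial running times. We do not know whether Theorem~\ref{thm:main} holds for Boolean predicates.

\subsection{Techniques}

\subsubsection*{Separating Privacy from Replicability}
Suppose two samples give estimates that differ by $\Delta_j$ on the $j$th query. Adding noise hides the difference when $\sum_j\Delta_j^2\ll1$. Rounding each answer with a shared random offset hides it only when $\sum_j|\Delta_j|\ll1$. Offline, this gap is closed by rounding all the answers jointly, as in Raz's counterexample to strong parallel repetition~\cite{Raz08} and the spherical cubes of~\cite{KORW08}; see~\cite{HIK24} for the link to replicability.

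Two obstacles stand between this observation and a separation. An online algorithm holds its whole dataset from the start, so it may jointly round everything that could later be asked. We must therefore allow many possible queries at each step. Yet a family with many unrelated queries is hard for privacy, even offline.

We overcome both with a soft version of the prefix queries of~\cite{BSU17}. A record is a string of $k$ symbols, each a vector in $\R^k$. A query is a string $y$ of length $j\le k$, with value
\[
q_y(x)=\max\Big\{0,\;1-\sum_{b\le j}\|x_b-y_b\|_p^2\Big\}
\]
for a large constant $p$. A query can test a symbol only if it nearly knows the earlier ones. Across positions we add squares, which suits privacy. Within a symbol we use the $\ell_p$ norm, which tolerates noise in all $k$ coordinates at once.

\subsubsection*{The Lower Bound}
The records are Gaussian perturbations of a random string $\theta$. The $j$th query consists of the first $j$ symbols of $\theta$, with one random coordinate of the last symbol erased, so its answer estimates that coordinate. Spread-out noise and a single spike are also the ingredients of lower bounds for sketching $\ell_p$ norms~\cite{BJKS04}.

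We track the probability of the likeliest transcript. As the erased coordinate moves across its range, the $j$th answer must change somewhere, and there the probability drops. The algorithm can avoid paying for the drop only if the probability was already low at that point, before the query arrived. It must then be sensitive to a coordinate that it could not predict. A maximal inequality bounds the total sensitivity to all $k^2$ coordinates, and so rules this out.

\subsubsection*{The Upper Bound}
The private algorithm must handle every dataset. It first cuts the positions into a few epochs, in each of which records that start close together mostly move together. The positions before an epoch are handled by the median mechanism. Inside an epoch, each large cluster of records is replaced by a stable center, computed as in FriendlyCore~\cite{TCK22}. On that center we run one median mechanism per dyadic interval, borrowing the tree of~\cite{DNPR10,CSS11}. There can be $\Theta(k)$ of these mechanisms, but each leaks only in proportion to the movement of the center on its own interval, and the squares of these movements have a small sum.

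\section{Preliminaries}

We write $[j]=\{1,\dots,j\}$, $(s,j]=\{s+1,\dots,j\}$ and $a_+=\max\{a,0\}$. All maps are assumed measurable.

\subsection{Datasets, Queries, and Models}
A \emph{dataset} is a tuple $x=(x^1,\dots,x^n)\in X^n$ of \emph{records}. Two datasets are \emph{adjacent} if they differ in one record. For a statistical query $q:X\to[0,1]$, put $q(x)=\frac1n\sum_iq(x^i)$. For a distribution $\mu$ on $X$, let $q(\mu)$ be the expectation of $q$.

A mechanism holds $x$ and returns answers $a_1,\dots,a_k$ to queries $q_1,\dots,q_k$ from a known family $Q$. In the online model the sequence of queries is fixed, and $a_j$ may depend only on $x$, the mechanism's randomness, and $q_1,\dots,q_j$. In the offline model $a_j$ may depend on all the queries. In the adaptive model an adversary chooses $q_j$ after seeing $a_1,\dots,a_{j-1}$. A mechanism is \emph{$(\alpha,\beta)$-accurate} if, for every dataset and every adversary in the model, $\max_j|a_j-q_j(x)|\le\alpha$ with probability at least $1-\beta$.

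\subsection{Differential Privacy}
Distributions $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$. A mechanism is $(\eps,\delta)$-close on two inputs if its two transcript distributions are $(\eps,\delta)$-close for every adversary in the model.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
A mechanism is \emph{$(\eps,\delta)$-differentially private} if it is $(\eps,\delta)$-close on every pair of adjacent datasets.
\end{definition}

We use composition for mechanisms whose queries are interleaved.

\begin{lemma}[Concurrent Composition~\cite{VW21,Lyu22,VZ23}]\label{lem:comp}
Fix two inputs. Suppose finitely many adaptive mechanisms $M_J$, with independent randomness, are $(\eps_J,\delta_J)$-close on them. Against an adversary that interleaves queries to all of them, the combination is $(\sum_J\eps_J,\sum_J\delta_J)$-close. If all $\delta_J=0$ and $S=\sum_J\eps_J^2$, it is also $\big(S/2+\sqrt{2S\ln(1/\delta)},\,\delta\big)$-close for every $\delta\in(0,1)$.
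\end{lemma}

\subsection{Replicability}
\begin{definition}[Replicability, after~\cite{ILPS22}]
An online mechanism on $n$ records is \emph{$\rho$-replicable} if the following holds for every distribution $\mu$ on $X$ and every fixed $q_1,\dots,q_k\in Q$. Two runs with the same random seed, on independent datasets drawn from $\mu^n$, return the same $k$ answers with probability at least $1-\rho$.
\end{definition}

As usual for replicability, accuracy refers to the population. An online mechanism is \emph{$(\alpha,\beta)$-accurate for populations} if, for every $\mu$ and every fixed sequence of queries, a run on $x\sim\mu^n$ has $\max_j|a_j-q_j(\mu)|\le\alpha$ with probability at least $1-\beta$. By Hoeffding's inequality, an $(\alpha,\beta)$-accurate online mechanism is $(2\alpha,2\beta)$-accurate for populations once $n\ge\ln(2k/\beta)/\alpha^2$.

\subsection{The Median Mechanism}
Let $\mathcal F$ be a family of functions from a set of inputs to $[0,1]$. A \emph{predictor} maps each sequence of queries $f_1,\dots,f_t\in\mathcal F$ to a guess for the value of $f_t$. We call $\mathcal F$ \emph{$(L,\eta)$-predictable for $K$ queries} if there is a set of at most $2^L$ predictors with this property: for every input $z$ and all $f_1,\dots,f_K$, some predictor in the set is within $\eta$ of $f_t(z)$ for every $t$. We need the following form of the mechanism of Roth and Roughgarden.

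\begin{lemma}[\cite{RR10}]\label{lem:median}
If $\mathcal F$ is $(L,\eta)$-predictable for $K$ queries, then some mechanism answers $K$ adaptive queries from $\mathcal F$ to within $6\eta$ with probability at least $1-\beta$. On any two inputs $z,z'$ it is $(\Lambda\Delta,0)$-close, where
\[
\Delta=\sup_{f\in\mathcal F}|f(z)-f(z')|\qquad\text{and}\qquad\Lambda=8(L+1)\ln(3K/\beta)/\eta .
\]
\end{lemma}

\begin{proof}
All noise is drawn from $\Lap(\lambda)$ with $\lambda=\eta/(2\ln(3K/\beta))$. On query $f_t$, let $m_t$ be the median guess of the surviving predictors. If $|f_t(z)-m_t|+\nu_t<5\eta+\nu$, answer $m_t$. Otherwise \emph{update}: answer $f_t(z)$ plus fresh noise, clipped to $[0,1]$ and rounded to a multiple of $\eta$; discard the predictors more than $2\eta$ from this answer; and redraw the threshold noise $\nu$. Stop after $L+1$ updates, or if no predictor survives.

With probability $1-\beta$, every noise value has magnitude at most $\eta/2$. Then all answers have error at most $6\eta$, and those given at updates have error at most $\eta$. A predictor that is accurate on the queries asked is therefore never discarded. An update has $|f_t(z)-m_t|\ge4\eta$, so it discards at least half of the survivors. Hence the mechanism does not stop early.

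By the standard analysis of the sparse vector technique~\cite[\S3.6]{DR14}, the comparisons up to each update have privacy loss at most $3\Delta/\lambda$. The noisy answer adds $\Delta/\lambda$. The total is at most $4(L+1)\Delta/\lambda$.
\end{proof}

\section{A Separation Between Privacy and Replicability}

In this section we prove Theorem~\ref{thm:main}. Fix integers $k\ge2$ and $p\ge3$. The universe is $X=(\R^k)^k$, the set of strings of $k$ \emph{symbols} from $\R^k$. For an interval $I\subseteq[k]$ of positions, define the seminorm
\[
\|z\|_I=\Big(\sum_{b\in I}\|z_b\|_p^2\Big)^{1/2}.
\]

\begin{definition}
For a string $y\in(\R^k)^j$ with $j\le k$, the \emph{soft prefix query} $q_y:X\to[0,1]$ is
\[
q_y(z)=\big(1-\|z-y\|_{[j]}^2\big)_+ .
\]
We write $\qsoft$ for the family of all such queries.
\end{definition}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} by choosing $p\ge2/\zeta$.

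\subsection{Answering Adaptive Soft Prefix Queries Privately}

\begin{theorem}[Answering Soft Prefix Queries]\label{thm:upper}
For all $\alpha,\beta,\eps,\delta\in(0,1/2)$, there is an $(\eps,\delta)$-differentially private mechanism that is $(\alpha,\beta)$-accurate for $k$ adaptive queries from $\qsoft$, provided that
\begin{equation}\label{eq:n}
n\ \ge\ \Big(\frac{\log(k/\beta)}{\alpha}\Big)^{C_p}\cdot\frac{\log(1/\delta)}{\eps},
\end{equation}
where $C_p$ depends only on $p$.
\end{theorem}

We build the mechanism in stages. The starting point is that a vector in the unit ball has a short description that determines its distances to a given list of nearby points. The proof is in Appendix~\ref{app:desc}.

\begin{lemma}[Description Lemma]\label{lem:desc}
For every interval $I\subseteq[k]$ and $\eta\in(0,1/2)$, there are $L=(\log(2k)/\eta)^{O_p(1)}$ and a map $\Dec$ with the following property. If $\|v\|_I\le1$ and $w^1,\dots,w^{2k}$ satisfy $\|w^t\|_I\le2$, then some $d\in\{0,1\}^L$ has $\big|\Dec(d,w^t)-\|v-w^t\|_I\big|\le\eta$ for every $t$.
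\end{lemma}

It follows that queries about one \emph{fixed} interval are predictable.

\begin{lemma}\label{lem:predict}
Fix $I\subseteq[k]$ and $\eta\in(0,1/2)$. Each of the following families is $(L,\eta)$-predictable for $2k$ queries, with $L=(\log(2k)/\eta)^{O_p(1)}$:
\begin{enumerate}
\item the functions $z\mapsto\min\{\|z-y\|_I,1\}$ of one record, indexed by $y$;
\item the functions $x\mapsto\frac1n\sum_i(1-c-\|x^i-y\|_I^2)_+$ of a dataset, indexed by $y$ and $c\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first family, index the predictors by a time $t^*\in[2k]\cup\{\infty\}$ and a description $d$. Before time $t^*$, guess $1$. From then on, set $w=y^t-y^{t^*}$. Guess $1$ if $\|w\|_I>2$, and otherwise guess $\Dec(d,w)$ clipped to $[0,1]$. Given $z$ and the queries, let $t^*$ be the first time with $\|z-y^{t^*}\|_I\le1$, and apply Lemma~\ref{lem:desc} to $v=z-y^{t^*}$. The resulting predictor is accurate, since $\|w\|_I>2$ implies $\|z-y^t\|_I>1$.

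For the second family, Hoeffding's inequality gives $O(\log(2k)/\eta^2)$ records whose average is within $\eta/2$ of the dataset's average on all $2k$ queries. The contribution of each record is a $2$-Lipschitz function of $\min\{\|x^i-y\|_I,1\}$. So it suffices to combine one predictor of the first kind, with accuracy $\eta/4$, for each of these records.
\end{proof}

Next we let the length of the query vary, for a single record. This is the step that uses the sum of squares across positions.

\begin{lemma}[One Record]\label{lem:one}
Fix $I=(s,s']\subseteq[k]$ and $\eta,\beta,\eps,\delta\in(0,1/2)$. There is a mechanism with input $z\in X$ that receives $k$ adaptively chosen strings $y$, with lengths $j$ satisfying $s\le j\le s'$, and with probability $1-\beta$ estimates every $\min\{\|z-y\|_{(s,j]}^2,1\}$ to within $\eta$. It is $(\eps,\delta)$-close on all $z,z'$ with
\[
\|z-z'\|_I\ \le\ \frac{\eps}{\sqrt{\ln(1/\delta)}}\Big(\frac{\eta}{\log(k/\beta)}\Big)^{O_p(1)}.
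\]
\end{lemma}

\begin{proof}
Let $\ell=1+\log_2k$. Consider the dyadic intervals $J=(s+m2^h,\,s+(m+1)2^h]$ contained in $I$. There are at most $2k$ of them, each position lies in at most $\ell$, and each $(s,j]$ is a disjoint union of at most $\ell$.

For each $J$, run the mechanism of Lemma~\ref{lem:median} on the first family of Lemma~\ref{lem:predict}, with error $\eta/2\ell$ and failure probability $\beta/2k$. To answer a query, decompose $(s,j]$, obtain an estimate $\hat d_J\in[0,1]$ for each part, and return $\min\{\sum_J\hat d_J^2,1\}$. The error is at most $\ell\cdot2\cdot\eta/2\ell=\eta$.

The mechanism for $J$ is $(\eps_J,0)$-close on $z,z'$, where $\eps_J=\Lambda\|z-z'\|_J$ and $\Lambda=(\log(k/\beta)/\eta)^{O_p(1)}$. Moreover,
\[
\sum_J\eps_J^2=\Lambda^2\sum_J\sum_{b\in J}\|z_b-z'_b\|_p^2\le\Lambda^2\ell\,\|z-z'\|_I^2 .
\]
Under the hypothesis this is at most $\eps^2/(8\ln(1/\delta))$, and Lemma~\ref{lem:comp} completes the proof.
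\end{proof}

We now apply this mechanism to the center of a cluster. The weights below follow FriendlyCore~\cite{TCK22}, and the test follows propose-test-release~\cite{DL09}.

\begin{lemma}[One Cluster]\label{lem:cluster}
Under a bound of the form~\eqref{eq:n}, there is an $(\eps,\delta)$-differentially private adaptive mechanism with the following behavior. It first receives an interval $I=(s,s']$ and a string $y^*$ of length at least $s$. It then receives up to $k$ strings $y$, with lengths $j$ satisfying $s\le j\le s'$. Put $B=\{i:\|x^i-y^*\|_{[s]}\le3\}$ and $\xi=\alpha/50$. If
\begin{equation}\label{eq:tight}
|B|\ge\frac{\alpha n}{4}\qquad\text{and}\qquad\frac1{|B|^2}\sum_{i,i'\in B}\min\{\|x^i-x^{i'}\|_I,1\}\le\xi,
\end{equation}
then with probability $1-\beta$ every answer $c\in[0,1]$ satisfies
\begin{equation}\label{eq:cluster}
\frac1n\sum_{i\in B}\Big|c-\min\{\|x^i-y\|_{(s,j]}^2,1\}\Big|\le\frac\alpha2 .
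\end{equation}
Privacy holds whether or not~\eqref{eq:tight} does.
\end{lemma}

\begin{proof}
Call $i,i'\in B$ \emph{friends} if $\|x^i-x^{i'}\|_I\le1$. For $i\in B$ let
\[
w_i=\big(\#\{\text{friends of }i\}-|B|/2\big)_+,
\]
and let $w_i=0$ otherwise. Two records of positive weight have a common friend, so they are within distance $2$ in $\|\cdot\|_I$. Put $W=\sum_iw_i$ and $W_0=\alpha^2n^2/64$.

The mechanism tests whether $W+\Lap(4n/\eps)\ge W_0/2$. If not, it answers $0$ throughout. If so, it runs the mechanism of Lemma~\ref{lem:one} on the center $z=\sum_iw_ix^i/W$, with parameters $(\alpha/4,\beta/2,\eps/2,\delta)$. By~\eqref{eq:n}, we have $2n<W_0/8$, and the noise exceeds $W_0/8$ in magnitude with probability at most $\min\{\beta/2,\delta\}$.

\paragraph{Privacy.} Let $\nu,\nu'$ be the measures that place these weights on the records of two adjacent datasets. Each common record changes weight by at most $1$, and the differing record has weight at most $n/2$ in each dataset. Thus $\|\nu-\nu'\|_1\le2n$, and the test is $(\eps/2,0)$-differentially private. If either total weight is at most $W_0/4$, then both tests fail except with probability $\delta$, and we are done.

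Otherwise both totals exceed $2n$, so the two supports share a point. Both supports lie within distance $2$ of that point. Therefore
\[
\|z-z'\|_I\le2\,\Big\|\frac{\nu}{W}-\frac{\nu'}{W'}\Big\|_1\le\frac{8n}{W}=O\Big(\frac1{\alpha^2n}\Big).
\]
By~\eqref{eq:n} and Lemma~\ref{lem:one}, the rest of the interaction is $(\eps/2,\delta)$-close.

\paragraph{Accuracy.} Assume~\eqref{eq:tight}. At most $\xi|B|^2$ ordered pairs are not friends, so $W\ge(1/2-\xi)|B|^2\ge|B|^2/4\ge W_0$. The test therefore passes with probability $1-\beta/2$. Choose $i^*\in B$ so that the numbers $d_i=\min\{\|x^i-x^{i^*}\|_I,1\}$ have average at most $\xi$ over $B$. Then $w_{i^*}>0$, so each record of positive weight has $\|x^i-x^{i^*}\|_I\le2d_i$. Since $w_i\le|B|/2$,
\[
\|z-x^{i^*}\|_I\le\frac{(|B|/2)\cdot2\xi|B|}{|B|^2/4}=4\xi .
\]
Hence $\min\{\|x^i-z\|_I,1\}$ has average at most $5\xi$ over $B$. Replacing $x^i$ by $z$ changes $\min\{\|x^i-y\|_{(s,j]}^2,1\}$ by at most $2\min\{\|x^i-z\|_I,1\}$. So the left side of~\eqref{eq:cluster} is at most $10\xi+\alpha/4\le\alpha/2$.
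\end{proof}

It remains to arrange that every cluster we use satisfies~\eqref{eq:tight}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\xi=\alpha/50$ and $\eta=\alpha^2\xi^2/16$. For $0\le j\le k$, define
\[
\Phi(j)=\frac1{n^2}\sum_{i,i'}\min\big\{\|x^i-x^{i'}\|_{[j]}^2,\,37\big\}.
\]
This sequence is nondecreasing, lies in $[0,37]$, and changes by at most $74/n$ between adjacent datasets. It can be approximated to within any constant multiple of $\eta$ by a staircase with $O(1/\eta)$ steps, which takes $O(\log(2k)/\eta)$ bits to describe. So Lemma~\ref{lem:median} lets us release estimates $\hat\Phi(0),\dots,\hat\Phi(k)$ with error at most $\eta/8$. The full mechanism appears in Figure~\ref{fig:main}.

\begin{figure}[ht]
\begin{framed}
\noindent\textbf{Setup.} Release $\hat\Phi$. Partition $\{0,\dots,k\}$ into \emph{epochs} $\{s,\dots,s'\}$. The first starts at $0$. After an epoch that starts at $s$, the next starts at the first $j>s$ with $\hat\Phi(j)>\hat\Phi(s)+\eta/2$. For each epoch, keep a list of \emph{anchors}, initially empty, and start a median mechanism with error $\alpha/4$ for the queries
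\[
F_s(y,c)=\frac1n\sum_i\big(1-c-\|x^i-y\|_{[s]}^2\big)_+ .
\]
\textbf{On a query $y$} whose length lies in the epoch $\{s,\dots,s'\}$:
\begin{enumerate}
\item Estimate $F_s(y,0)$. If the estimate is at most $\alpha/2$, answer $0$.
\item Otherwise take the first anchor $y^*$ of this epoch with $\|y-y^*\|_{[s]}\le2$. If there is none, make $y^*=y$ an anchor, and start the mechanism of Lemma~\ref{lem:cluster} with $(s,s']$ and $y^*$.
\item Give $y$ to the mechanism of the anchor $y^*$, and receive $c$.
\item Answer with the estimate of $F_s(y,c)$.
\end{enumerate}
If more than $148/\eta+1$ epochs are needed, or more than $4/\alpha$ anchors in one epoch, stop using the data and answer $0$ from then on.
\end{framed}
\vspace{-4mm}
\caption{The mechanism for soft prefix queries}\label{fig:main}
\end{figure}

\paragraph{Privacy.} The data are accessed only through a fixed collection of $m=O(\alpha^{-5})$ adaptive mechanisms: one for $\Phi$, one per possible epoch, and one per possible anchor. Each receives its epoch or anchor as its first message. All messages to them are determined by the queries and by earlier outputs. Give each of them privacy parameters $(\eps/m,\delta/m)$ and failure probability $\beta/m$. By Lemmas~\ref{lem:median}, \ref{lem:predict} and~\ref{lem:cluster}, this is possible under~\eqref{eq:n} when $C_p$ is large enough. Lemma~\ref{lem:comp} then gives $(\eps,\delta)$-differential privacy.

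\paragraph{Accuracy.} Suppose that none of these mechanisms fails, which has probability at least $1-\beta$. Then $\Phi$ grows by at least $\eta/4$ between the starts of consecutive epochs, so the limit on epochs is respected. Within an epoch, $\Phi(s')-\Phi(s)\le\eta$.

Consider a query $y$ of length $j$. If we answer in Step~1, then $q_y(x)\le F_s(y,0)\le3\alpha/4$. Otherwise $F_s(y,0)>\alpha/4$, so more than $\alpha n/4$ records satisfy $\|x^i-y\|_{[s]}<1$. The anchors of an epoch are more than $2$ apart, so their sets of such records are disjoint. Hence the limit on anchors is respected, and the set $B$ of each anchor has size at least $\alpha n/4$.

Any $i,i'\in B$ satisfy $\|x^i-x^{i'}\|_{[s]}^2\le36$. The pair therefore contributes at least $n^{-2}\min\{\|x^i-x^{i'}\|_{(s,s']}^2,1\}$ to $\Phi(s')-\Phi(s)$, and all other pairs contribute nonnegatively. Consequently,
\[
\frac1{|B|^2}\sum_{i,i'\in B}\min\{\|x^i-x^{i'}\|_{(s,s']}^2,1\}\le\frac{16\eta}{\alpha^2}=\xi^2,
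\]
and~\eqref{eq:tight} follows from Jensen's inequality.

Finally, a record outside $B$ has $\|x^i-y\|_{[s]}>1$, so it contributes to neither $q_y(x)$ nor $F_s(y,c)$. For $i\in B$ we have
\[
q_y(x^i)=\Big(1-\min\{\|x^i-y\|_{(s,j]}^2,1\}-\|x^i-y\|_{[s]}^2\Big)_+ .
\]
By~\eqref{eq:cluster}, $|q_y(x)-F_s(y,c)|\le\alpha/2$. The answer in Step~4 thus has error at most $3\alpha/4$.
\end{proof}

\subsection{A Lower Bound for Replicable Online Mechanisms}

\begin{theorem}[Lower Bound for Replicability]\label{thm:lower}
Every $(1/100)$-replicable mechanism for $k$ online queries from $\qsoft$ that is $(1/10,1/100)$-accurate for populations uses $n=\Omega(k^{1-2/p}/p)$ records.
\end{theorem}

We use one standard fact. If $g$ is a standard Gaussian vector, $\tau>0$, and $f$ is bounded, then $\E[f(\vartheta+\tau g)]$ is smooth in $\vartheta$, and
\begin{equation}\label{eq:stein}
\nabla_\vartheta\,\E[f(\vartheta+\tau g)]=\tau^{-1}\,\E[g\,f(\vartheta+\tau g)].
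\end{equation}
In particular, when $f$ is an indicator, every partial derivative has magnitude at most $1/\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Clip the answers to $[0,1]$ and round them to multiples of $1/1000$. This preserves replicability and leaves the error at most $0.101$. We define a random population and random queries.

\paragraph{Population.} Choose $\theta\in X$ with all $k^2$ entries independent and uniform in $[0,1/2]$. Let $\mu_\theta$ be the law of $\theta+\sigma g$, where $g$ has independent standard Gaussian entries and
\[
\sigma=10^{-3}\big(p\,k^{1+2/p}\big)^{-1/2}.
\]
Since $\E\|g_b\|_p^2\le p\,k^{2/p}$, we have $\E\|\sigma g\|_{[k]}\le10^{-3}$. Each query is $2$-Lipschitz for $\|\cdot\|_{[k]}$, so $|q(\mu_\theta)-q(\theta)|\le0.002$ for all $q\in\qsoft$.

\paragraph{Queries.} Choose $c_1,\dots,c_k\in[k]$ independently and uniformly. Let $y^j$ be the string $(\theta_1,\dots,\theta_j)$ with the entry $\theta_{j,c_j}$ replaced by $0$. Then $q_{y^j}(\theta)=1-\theta_{j,c_j}^2$.

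\medskip
A sample from $\mu_\theta^n$ can be written as $x^i=\theta+\tau g+u^i$, where $\tau=\sigma/\sqrt n$. Here $\theta+\tau g$ is the sample mean, and the residuals $u^i$ are independent of $g$ and $\theta$. Let $\omega$ consist of the residuals and the mechanism's seed.

Fix $\omega$ and the queries. For $\vartheta\in X$, run the mechanism on the records $\vartheta+\tau g+u^i$. Let $\pi_j(\vartheta)$ be the largest probability, over $g$ alone, of any one value of the first $j$ answers. The queries are held fixed as $\vartheta$ varies. We have $1=\pi_0\ge\pi_1\ge\dots\ge\pi_k$, and $\pi_j$ depends only on the first $j$ queries. When the argument is omitted, it is $\theta$.

\begin{claim}\label{clm:likely}
$\E[\pi_k]\ge0.99$.
\end{claim}
\begin{proof}
Given $\theta$, the queries and the seed, the probability that two runs agree is at most the probability of the likeliest transcript. Conditioning further on the residuals can only increase the expectation of this maximum.
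\end{proof}

Next we bound the sensitivity of $\pi_{j-1}$ to the symbol that is about to be queried. If $\pi_{j-1}(\theta)>1/2$, the likeliest transcript is the same throughout a neighborhood of $\theta$, so $\pi_{j-1}$ is smooth there. In that case let $v_j\in\R^k$ be its gradient at $\theta$ with respect to the $j$th symbol. Otherwise let $v_j=0$.

\begin{claim}\label{clm:gradient}
For every $\theta$, $\omega$ and sequence of queries, $\sum_{j=1}^k\|v_j\|_2^2\le4/\tau^2$.
\end{claim}
\begin{proof}
If $\pi_j>1/2$, let $E_j$ be the event, over $g$, that the first $j$ answers take their likeliest value. Otherwise let $E_j$ be empty. A prefix of a transcript with probability above $1/2$ also has probability above $1/2$, so $E_0\supseteq E_1\supseteq\cdots$. By~\eqref{eq:stein}, $\tau v_j=\E_g[g_j\mathbf 1_{E_{j-1}}]$. The vectors $v_j$ do not depend on $g$, so
\[
\tau\sum_j\|v_j\|_2^2=\E_g\sum_j\langle v_j,g_j\rangle\mathbf 1_{E_{j-1}}
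\le\E_g\max_{m\le k}\Big|\sum_{j\le m}\langle v_j,g_j\rangle\Big|
\le2\Big(\sum_j\|v_j\|_2^2\Big)^{1/2}.
\]
The first inequality holds because the events are nested. The second is Doob's maximal inequality.
\end{proof}

Now fix $j$, and condition on $\omega$, on $c_1,\dots,c_j$, and on all entries of $\theta$ except $t=\theta_{j,c_j}$. The first $j$ queries are then determined, while $t$ is still uniform on $[0,1/2]$. Regard $\pi_{j-1}$ and $\pi_j$ as functions of $t$, and let $\chi(t)=\Pr_g[a_j>7/8]$. Let $V_j$ be the total variation of $\max\{\pi_{j-1},1/2\}$ over $t\in[0,1/2]$. Call round $j$ \emph{good} if
\begin{enumerate}
\item[(a)] $\pi_{j-1}\ge0.9$ for some $t$,
\item[(b)] $V_j\le0.1$, and
\item[(c)] $\chi(0)\ge0.7$ and $\chi(1/2)\le0.3$.
\end{enumerate}

\begin{claim}\label{clm:good}
The expected number of good rounds is at least $5k/6-10/\tau$.
\end{claim}
\begin{proof}
By Claim~\ref{clm:likely} and Markov's inequality, (a) fails with probability at most $1/10$.

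At $t=0$ an accurate answer is at least $1-0.103>7/8$. At $t=1/2$ it is at most $3/4+0.103<7/8$. The accuracy guarantee applies to both populations. By Markov's inequality over $\omega$, (c) fails with probability at most $2\cdot0.01/0.3=1/15$.

For (b), the function $\max\{\pi_{j-1},1/2\}$ is Lipschitz in $t$, with derivative $v_{j,c_j}$ almost everywhere. Thus $\E[V_j]=\frac12\E|v_{j,c_j}|$. Because the mechanism is online, $v_j$ is determined by $\theta,\omega,c_1,\dots,c_{j-1}$, and so is independent of $c_j$. Hence $\E[v_{j,c_j}^2]=\E\|v_j\|_2^2/k$. By Cauchy--Schwarz and Claim~\ref{clm:gradient},
\[
\sum_j\E[V_j]\le\frac12\Big(k\sum_j\E[v_{j,c_j}^2]\Big)^{1/2}\le\frac1\tau .
\]
So (b) fails in at most $10/\tau$ rounds in expectation.
\end{proof}

In a good round, (a) and (b) give $\pi_{j-1}\ge0.8$ for \emph{every} $t\in[0,1/2]$. The function $\chi$ is $(1/\tau)$-Lipschitz, so by (c) it lies in $[0.3,0.7]$ on a set of measure at least $0.4\tau$. On that set no value of $a_j$ has probability above $0.7$, so $\pi_j\le0.7$. It follows that $\E_t[\pi_{j-1}-\pi_j]\ge0.1\cdot0.8\tau$. In every other round this difference is nonnegative. Summing over $j$ and using Claims~\ref{clm:likely} and~\ref{clm:good},
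\[
0.01\ \ge\ \E[\pi_0-\pi_k]\ \ge\ 0.08\,\tau\Big(\frac{5k}{6}-\frac{10}{\tau}\Big).
\]
Hence $\tau k\le13$, and $n=\sigma^2/\tau^2\ge\sigma^2k^2/169=\Omega(k^{1-2/p}/p)$.
\end{proof}

\section{Reductions to Online Replicability}

We give two reductions. The first shows that Theorem~\ref{thm:lower} is nearly tight. The second carries that theorem over to algorithms built on $\BT$.

\subsection{From Differential Privacy}

As in~\cite{BGH23}, we subsample and then apply correlated sampling. Here the correlated sampling must be done one answer at a time, which costs a factor of $k$.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $c_0>0$ such that the following holds. Let $M$ be a $(1,\delta)$-differentially private mechanism for $k$ online queries, with $n$ records and a finite set of answers. Let $\rho\in(0,1)$ and suppose $\delta\le c_0\rho^2/kn$. Then there is a $\rho$-replicable online mechanism with $N=O(kn^2/\rho^2)$ records whose answers on $\mu^N$ are distributed exactly as those of $M$ on $\mu^n$, for every $\mu$.
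\end{theorem}

\begin{proof}
Fix the queries. For $x\in X^N$, let $P_x$ be the law of the answers when $M$ is run on $n$ records drawn from $x$ without replacement. Given the earlier answers $h$, the law $P_x(\cdot\mid h)$ of the next answer depends only on the queries seen so far. The new mechanism draws from this law by correlated sampling~\cite{Hol07}, using a fresh part of the seed in each round. This procedure has the correct marginals, and two runs disagree with probability at most twice the total variation distance between their laws.

By amplification by subsampling~\cite{BBG18}, adjacent datasets give laws $P,P'$ that are $(2n/N,\,\delta n/N)$-close. Split each $P(h)$ into $\min\{P(h),e^{2n/N}P'(h)\}$ and an excess, and do the same for $P'$. Each excess has total mass at most $\delta n/N$, so
\[
\big\|\sqrt P-\sqrt{P'}\big\|_2^2=O\big(n^2/N^2+\delta n/N\big).
\]
Applying the Efron--Stein inequality to each coordinate of $\sqrt{P_x}$ gives, for independent $x,x'\sim\mu^N$,
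\begin{equation}\label{eq:es}
\E\big\|\sqrt{P_x}-\sqrt{P_{x'}}\big\|_2^2=O\big(n^2/N+\delta n\big).
\end{equation}

Now fix $x,x'$. For a history $h$ of length less than $k$, put $w_h=\sqrt{P_x(h)P_{x'}(h)}$. When $w_h>0$, put $D_h=\|\sqrt{P_x(\cdot\mid h)}-\sqrt{P_{x'}(\cdot\mid h)}\|_2$. Both runs reach $h$ with probability at most $w_h$, and they then disagree with probability at most $2D_h$. We have $\sum_hw_h\le k$. Also $w_hD_h^2=2(w_h-\sum_aw_{ha})$, so the sum of these terms telescopes to $\|\sqrt{P_x}-\sqrt{P_{x'}}\|_2^2$. By Cauchy--Schwarz, the runs disagree with probability at most
\[
2\sum_hw_hD_h\le2\sqrt k\,\big\|\sqrt{P_x}-\sqrt{P_{x'}}\big\|_2 .
\]
By~\eqref{eq:es}, the expectation is at most $\rho$ for suitable $N$ and $c_0$.
\end{proof}

Combine this with Theorem~\ref{thm:upper}, rounding the answers to a grid. For fixed $p$, the replicable online sample complexity of $\qsoft$ then lies between $\Omega(k^{1-2/p})$ and $k\polylog(k)$. An offline batch counts as a single round, so offline $\polylog(k)$ samples suffice.

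\subsection{From the $\BT$ Oracle}

The following definition isolates the accuracy guarantee of $\BT$~\cite{BSU17}, for calls that are statistical queries.

\begin{definition}
A \emph{$(\gamma,c,K)$-threshold algorithm} is a randomized online algorithm whose only access to a distribution $\mu$ is through at most $K$ oracle calls. A call consists of any $f:X\to[0,1]$ and a threshold $t$. The oracle may reply $\mathrm L$ if $f(\mu)\le t$, may reply $\mathrm R$ if $f(\mu)\ge t$, and may reply $\top$ if $|f(\mu)-t|\le\gamma$. The algorithm makes no more calls after $c$ replies of $\top$. It is \emph{$(\alpha,\beta)$-accurate} if, for every $\mu$, every fixed sequence of queries and every oracle obeying these rules, $\max_j|a_j-q_j(\mu)|\le\alpha$ with probability at least $1-\beta$.
\end{definition}

The calls need not belong to the family being answered. The oracle can test whether a guess for $f(\mu)$ is roughly right, and it can estimate $f(\mu)$ by binary search with at most one $\top$. The model therefore captures the way the median mechanism and private multiplicative weights use their data.

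\begin{theorem}\label{thm:bt}
Let $c\ge1$, $K\ge2$ and $0<\gamma\le1$. If a $(\gamma,c,K)$-threshold algorithm is $(1/10,1/200)$-accurate for $k$ online queries from $\qsoft$, then
\[
\frac{c^2\log^3K}{\gamma^2}=\Omega\Big(\frac{k^{1-2/p}}{p}\Big).
\]
\end{theorem}

\begin{proof}
Put $\lambda=\gamma/(2\ln(1000K))$ and $\Delta=\lambda/(30000c)$. The seed holds the algorithm's coins and an independent $\nu\sim\Lap(\lambda)$ for each call. In the \emph{ideal run}, we reply $\mathrm L$, $\top$ or $\mathrm R$ according to whether $f(\mu)+\nu$ lies below, inside or above $[t-\gamma/2,t+\gamma/2]$. Except with probability $1/1000$, every $|\nu|\le\gamma/2$, and all replies obey the rules. The \emph{real run} uses $f(x)$ in place of $f(\mu)$, where $x\sim\mu^n$.

The calls of the ideal run are independent of $x$. So, for a suitable $n=O(c^2\log^3K/\gamma^2)$, they all satisfy $|f(x)-f(\mu)|\le\Delta$ except with probability $1/1000$. In that case the two runs coincide unless some $f(\mu)+\nu$ falls within $\Delta$ of an endpoint $t\pm\gamma/2$.

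Compare each of these two windows with the subinterval of $[t-\gamma/2,t+\gamma/2]$ of length $\lambda$ at the same endpoint. The Laplace density changes by a factor of at most $e^2$ over distance $2\lambda$. Hence, given the past, the chance of landing in a window is at most $4e^2\Delta/\lambda$ times the chance of $\top$. There are at most $c$ replies of $\top$, so the total chance is at most $4e^2c\Delta/\lambda\le1/1000$.

The real run thus equals the ideal run, which depends only on $\mu$, the queries and the seed, except with probability $2/1000$. It is therefore $(1/100)$-replicable and $(1/10,1/100)$-accurate for populations. Theorem~\ref{thm:lower} gives the bound.
\end{proof}

The mechanism of Theorem~\ref{thm:upper} does use the sparse vector technique. It escapes Theorem~\ref{thm:bt} because it allows many updates, and charges each one only for the movement of a center on one interval.

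\section{A Separation Between Offline and Online Queries for a Fixed Family}

We now prove Theorem~\ref{thm:fixedintro} by raising the exponent \emph{across} positions above $2$. Fix an even integer $r\ge4$. Records are infinite real sequences. For each finite real sequence $y$, of any length $|y|$, let
\[
q_y(z)=\Big(1-\sum_{b\le|y|}(z_b-y_b)^r\Big)_+ ,
\]
and let $Q_r$ be the family of these queries. It depends on neither $n$ nor $k$.

\subsection{Answering Offline Queries}

Queries $q_1,\dots,q_d$ are \emph{$\gamma$-shattered} if there are numbers $t_1,\dots,t_d$ such that, for every $\xi\in\{\pm1\}^d$, some record $z$ has $\xi_u(q_u(z)-t_u)\ge\gamma$ for all $u$. The largest such $d$ is the \emph{fat-shattering dimension} at scale $\gamma$, with records regarded as functions of the query.

\begin{theorem}\label{thm:offline}
The fat-shattering dimension of $Q_r$ at scale $\gamma$ is $O_r(\gamma^{-r})$. For every $\alpha>0$ and $k\ge2$, some $(1,0)$-differentially private mechanism with $O_{r,\alpha}(\log^3k)$ records is $(\alpha,1/100)$-accurate for $k$ offline queries from $Q_r$.
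\end{theorem}

\begin{proof}
If $q_{y^1},\dots,q_{y^d}$ are $\gamma$-shattered, then $\E\sup_z\sum_u\xi_uq_{y^u}(z)\ge\gamma d$ for uniform signs $\xi$. We show that this expectation is $O_r(d^{1-1/r})$.

Group the records by a longest query $y^t$ on which they are nonzero. There are at most $d+1$ groups, counting the records that are always zero. In group $t$, write $v=z-y^t$ on the first $|y^t|$ positions, so that $\|v\|_r\le1$. For a query $y^u$ no longer than $y^t$, let $w^u$ equal $y^u-y^t$ on the first $|y^u|$ positions and $0$ afterwards. Longer queries, and queries with $\|w^u\|_r>2$, vanish on the group and can be dropped.

By the contraction principle~\cite{LT91} and the symmetry of the signs, it suffices within the group to bound
\[
\E\sup_{\|v\|_r\le1}\sum_u\xi_u\sum_{b\le|y^u|}(v_b-w^u_b)^r .
\]
Expand the power, and consider the term of degree $m$ in $w^u$. For $m=r$ it does not depend on $v$ and has mean zero. For $1\le m<r$, H\"older's inequality bounds it by $O_r(1)\,\|\sum_u\xi_u(w^u)^m\|_{r/m}$, with powers taken entrywise. Since $\ell_{r/m}$ has type $\min\{2,r/m\}$~\cite{LT91}, the expectation is $O_r(d^{1-1/r})$. For $m=0$ the term is $\sum_bv_b^r\sum_{u:|y^u|\ge b}\xi_u$. This is at most the largest magnitude of a partial sum of the signs, ordered by decreasing length, which has expectation $O(\sqrt d)$.

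The supremum of $\sum_u\xi_uq_{y^u}(z)$ over a group changes by at most $2$ when one sign is flipped. By McDiarmid's inequality, maximizing over the groups adds only $O(\sqrt{d\log(d+1)})$. This proves the dimension bound.

By~\cite{ABCH97}, a class with finite fat-shattering dimension at every scale has, on any $k$ points, an $\ell_\infty$ cover of radius $\alpha/2$ and size $2^{O(\log^2k)}$. The constant depends on the class and on $\alpha$. Given the offline queries, replace each record by a representative from such a cover. The mechanism of~\cite{BLR08} answers $k$ queries on a finite universe $X'$ with pure privacy from $O_\alpha(\log|X'|\log k)$ records, which gives the result.
\end{proof}

\subsection{A Lower Bound for Online Queries}

The proof follows the online fingerprinting argument of~\cite{BSU17}, which builds on~\cite{BUV14,DSS15}. The difference is that each record deviates from a common string by only about $k^{-1/r}$ per position, so one soft prefix matches all the records.

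\begin{theorem}\label{thm:online}
Every $(1,k^{-1/2})$-differentially private mechanism that is $(1/10,1/100)$-accurate for $k$ online queries from $Q_r$ uses $n=\Omega_r(k^{1/2-1/r})$ records.
\end{theorem}

\begin{proof}
Clip the answers to $[0,1]$. Let $\theta$ be uniform in $[0,1]^k$, and let $\sigma=1/(10r^{3/2}k^{1/r})$. Take $x^i=\theta+\sigma g^i$ for independent standard Gaussian vectors $g^i\in\R^k$, padded with zeros. The $j$th query is $y^j=(\theta_1,\dots,\theta_{j-1},0)$, so $q_{y^j}(\theta)=1-\theta_j^r$.

The queries are $r$-Lipschitz in $\ell_r$, and $\E\|g^i\|_r\le\sqrt r\,k^{1/r}$. For every $\theta$ we therefore have $\E|a_j-(1-\theta_j^r)|\le0.11+0.1$. Hence $\E[a_j\mid\theta]$ falls by at least $1/2$ as $\theta_j$ goes from $0$ to $1$. The first $j$ queries do not involve $\theta_j$, so by~\eqref{eq:stein} its derivative in $\theta_j$ is $\sigma^{-1}\E[a_j\sum_ig^i_j\mid\theta]$. Integrating over $\theta$ and summing over $j$ gives
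\[
\sum_{i=1}^n\E|Z_i|\ge\frac{\sigma k}{2},\qquad\text{where }Z_i=\sum_ja_jg^i_j .
\]

Define $\tilde Z_i$ in the same way, but with the answers from a run in which $x^i$ is replaced by an independent copy. Those answers are independent of $g^i$, so $\E|\tilde Z_i|\le\sqrt k$. The queries depend only on $\theta$, so differential privacy gives
\[
\E\min\{|Z_i|,k\}\le e\,\E|\tilde Z_i|+k^{-1/2}\cdot k\le(e+1)\sqrt k .
\]
Also $\E(|Z_i|-k)_+\le\E(\|g^i\|_1-k)_+\le\sqrt k$, since $\|g^i\|_1$ has mean and variance at most $k$. Thus $\sigma k/2\le(e+2)n\sqrt k$, as required.
\end{proof}

\appendix

\section{The Description Lemma}\label{app:desc}

We prove Lemma~\ref{lem:desc} by sampling twice: first positions, then coordinates within each sampled symbol. Sampling coordinates in proportion to their powers is a standard way to estimate inner products in $\ell_p$; see, for example, \cite{ABF23}.

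\begin{claim}\label{clm:sample}
Fix $r,R\ge1$ and $\gamma\in(0,1)$, and put $R'=r2^rR^r/\gamma$. For a finite sequence $v=(v_b)$ in a normed space, write $\|v\|^r=\sum_b\|v_b\|^r$. Let $v\ne0$, and fix $K$ sequences $w$ with $\|w\|\le R\|v\|$. For $v_b\ne0$, define
\[
\Delta_b(w)=\frac{\|v_b-w_b\|^r-\|w_b\|^r}{\|v_b\|^r}\cdot\mathbf 1\big\{\|w_b\|\le R'\|v_b\|\big\}.
\]
Then there are indices $b_1,\dots,b_m$, with $m=O_r\big((R')^{2r}\log(2K)/\gamma^2\big)$, such that each of the $K$ sequences satisfies
\[
\Big|\,\|v-w\|^r-\|w\|^r-\frac{\|v\|^r}{m}\sum_{l=1}^m\Delta_{b_l}(w)\Big|\le\gamma\|v\|^r .
\]
\end{claim}

\begin{proof}
We have
\[
\big|\|v_b-w_b\|^r-\|w_b\|^r\big|\le r\|v_b\|\big(\|v_b\|+\|w_b\|\big)^{r-1}.
\]
If $\|w_b\|>R'\|v_b\|$, this is at most $r2^{r-1}\|w_b\|^r/R'$. Such indices contribute at most $\gamma\|v\|^r/2$ in total. The other indices contribute exactly $\|v\|^r\,\E_b[\Delta_b(w)]$, where $b$ is drawn with probability $\|v_b\|^r/\|v\|^r$. Since $|\Delta_b(w)|\le r(2R')^{r-1}$, Hoeffding's inequality and a union bound give $m$ indices that estimate all $K$ expectations to within $\gamma/2$.
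\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Round the entries of $v$ toward zero to multiples of $1/G$, where $G=\lceil4k^2/\eta\rceil$. This moves $v$ by at most $\eta/4$ and keeps $\|v\|_I\le1$. It now suffices to achieve error $\eta/2$. If $\|v\|_I\le\eta/2$, the description says so, and the decoder returns $\|w\|_I$.

Otherwise apply Claim~\ref{clm:sample} to the symbols $(v_b)_{b\in I}$, with $r=2$, $R=4/\eta$ and $\gamma=\eta^2/12$. This gives $R'$ and a list of positions. For each listed $b$, apply the claim again to the coordinates of $v_b$. Use exponent $p$, radius $R'$ and accuracy $(\gamma/5R')^p$, and use those $w^t_b$ with $\|w^t_b\|_p\le R'\|v_b\|_p$.

The description contains $\|v\|_I^2$ rounded to within $\gamma/5R'$. For each listed position $b$, it also contains $b$, the integer $G^p\|v_b\|_p^p$, and the indices and values of the sampled coordinates. There are $(\log(2k)/\eta)^{O_p(1)}$ items, each of $O_p(\log(k/\eta))$ bits.

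Given $w=w^t$, the decoder can evaluate the indicator in each listed $\Delta_b(w)$ exactly. When the indicator is $1$, the inner sample yields $\|v_b-w_b\|_p^p$ to within $(\gamma\|v_b\|_p/5R')^p$, and hence $\|v_b-w_b\|_p$ to within $\gamma\|v_b\|_p/5R'$. Since $\|v_b-w_b\|_p\le(1+R')\|v_b\|_p$, this determines $\Delta_b(w)$ to within $\gamma$.

The estimates of $\Delta_b(w)$ have magnitude at most $5R'$. So the outer sample, the inner samples and the rounding of $\|v\|_I^2$ each contribute error at most $\gamma$ to the estimate of $\|v-w\|_I^2$. The total is at most $\eta^2/4$, and the square root of the positive part of this estimate is within $\eta/2$ of $\|v-w\|_I$.
\end{proof}

\end{document}
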